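\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Consistency of Optimal Bayesian\\
Feature Selection with Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Bayesian feature selection (OBFS) screens for blocks of correlated
features that behave differently in two classes. Foroughi pour and Dalton showed
that Gaussian OBFS is strongly consistent even for non-Gaussian data. We give a
short proof of their theorem under the same hypotheses, and recover their rates of
convergence with explicit polynomial exponents. The posterior of a feature
partition is governed by a parameter count and by one smooth, non-negative
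function of the sample moments. For the target partition this function vanishes at
the true moments, so its gradient vanishes there too. This observation replaces
the case analysis and the determinant expansions of the original proof.
\end{abstract}

\section{Introduction}

In biomarker discovery, a gene may matter because its expression differs between
two groups of patients, or because it interacts with other genes whose joint
expression differs. \emph{Optimal Bayesian feature selection} (OBFS) looks for
both kinds of markers. It computes a posterior on partitions of the features into
independent blocks, where ``good'' blocks depend on the class and ``bad'' blocks
do not.

When all blocks are singletons, the method is called \emph{optimal Bayesian
feature filtering}, and its strong consistency is due to \citet{FD19}. For general
blocks, \citet[Theorem~3]{FD20} show that the Gaussian OBFS posterior concentrates
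almost surely on a partition determined by the first two moments of the data.
Their proof is the only one we are aware of. It carries an arbitrary partition to
the target through six stages of splitting, relabeling and merging, and uses nine
lemmas to control the posterior along the way.

There is also a classical strategy for problems of this kind. The marginal
likelihood is approximated by the Bayesian information criterion
\citep{Schwarz78,Haughton88}. One then shows that a false model loses order $n$ in
log-likelihood, while an unnecessarily large model gains only $O(\log\log n)$ and
pays a penalty of order $\log n$. This use of the law of the iterated logarithm
goes back to \citet{HQ79}, and was developed for misspecified models by
\citet{Nishii88} and \citet{SW96}. To apply the general theory to OBFS one would
have to verify its conditions on pseudo-true parameters and Hessians, with class
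proportions that need not converge, and justify the approximation under possibly
improper priors.

In Section~\ref{sec:consistency} we follow the outline of this strategy without
using the general theory. Each partition is compared with the unrestricted
two-class Gaussian model through an explicit function $\Delta_P$. The inequality
$\log x\le x-1$ shows that $\Delta_P\ge 0$ and identifies its zeros, for all
partitions at once. The $\log\log n$ bound then needs no computation, since a
smooth non-negative function is at most quadratic near a zero. The only outside
results we use, beyond calculus and linear algebra, are Stirling's formula and the
law of the iterated logarithm for i.i.d.\ sums. Both are also used by
\citet{FD20}.

Two of our three lemmas have close precedents. Lemma~\ref{lem:stirling} is a
two-class version of an expansion for inverse-Wishart partition models given by
\citet{MMB15}; see also \citet[Eq.~(16)]{MG20}. Lemma~\ref{lem:positive} combines
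Fischer's determinant inequality with the log-concavity of the determinant
\citep{Fan50}, and its proof is the textbook argument that a Gaussian
Kullback--Leibler divergence is non-negative. We prove all three lemmas in full.

\section{Gaussian Optimal Bayesian Feature Selection}
\label{sec:OBFS}

We use the model of \citet[Section~2]{FD20}. Let $F$ be a finite set of
real-valued features. A \emph{feature partition} $P$ divides $F$ into non-empty
blocks and labels each block good or bad. The sample $S_n$ has $n$ points, of
which $n_y$ belong to class $y\in\{0,1\}$. Given $P$, the model treats the blocks
as independent Gaussian vectors. A good block has a separate mean and covariance
in each class, and a bad block has one mean and covariance for both. These
mean--covariance pairs have independent normal-inverse-Wishart priors, and $P$ has
prior probability $\pi(P)$.

Integrating out the parameters gives the posterior
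\begin{equation}
\pi^*(P)\propto \pi(P)M_n(P),\qquad
M_n(P)=\prod_{A\text{ good}} Z_0^A Z_1^A\prod_{A\text{ bad}} Z^A ,
\label{eq:posterior}
\end{equation}
where $A$ runs over the blocks of $P$. The factor $Z_y^A$ is computed from the
features in $A$ on the points of class $y$, and $Z^A$ from the same features on
all $n$ points. All factors have the same form. If a factor involves $p$ features
and $N$ points, with sample mean $\bar x$ and sample covariance $V$ (divisor $N$),
then it equals
\begin{equation}
Z=KL\,(2\pi/\nu^*)^{p/2}\,\Gamma_p(\kappa^*/2)\,|S^*/2|^{-\kappa^*/2},
\label{eq:Z}
\end{equation}
where
\begin{equation}
\nu^*=\nu+N,\qquad \kappa^*=\kappa+N,\qquad
S^*=S+NV+\frac{\nu N}{\nu^*}(\bar x-m)(\bar x-m)^T .
\label{eq:update}
\end{equation}
Here $\Gamma_p(x)=\pi^{p(p-1)/4}\prod_{j=1}^p\Gamma(x+(1-j)/2)$, and $|\cdot|$ is
the determinant of a matrix or the size of a set. In the notation of
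\citet{FD20}, $M_n(P)=q(P)a(P)$.

The scalars $\nu,\kappa$, the vector $m$, the symmetric matrix $S$ and the
constants $K,L>0$ may vary from factor to factor, but not with $n$. We assume
nothing else about them. Improper priors, for which \eqref{eq:posterior} serves as
the definition of the posterior, are therefore included.

Let $\pi^*(f)$ be the total posterior probability of the partitions that label
feature $f$ good. The \emph{maximum number correct} (MNC) rule selects the
features with $\pi^*(f)>1/2$. The \emph{constrained MNC} (CMNC) rule selects a
prescribed number $D$ of features in decreasing order of $\pi^*(f)$.

\section{Consistency}
\label{sec:consistency}

From now on $S_n$ consists of the first $n$ points of an infinite random sample
$S_\infty$, and $\rho_n=n_0/n$. Each class has a fixed feature distribution, which
need not be Gaussian. We first recall the sampling assumption and the target of
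the selection.

\begin{definition}[\citealp{FD19}]
$S_\infty$ is \emph{balanced} if $0<\liminf\rho_n\le\limsup\rho_n<1$ and, given
the labels, its points are independent draws from the distributions of their
classes.
\end{definition}

\begin{definition}[\citealp{FD20}]
\label{def:target}
The \emph{unambiguous set of good features}, $\bar G$, is minimal under inclusion
among the sets $G\subseteq F$ such that
\begin{enumerate}
\item[(a)] $F\setminus G$ has the same mean vector and covariance matrix in the
two classes, and
\item[(b)] $G$ and $F\setminus G$ are uncorrelated in each class.
\end{enumerate}
The \emph{unambiguous feature partition}, $\bar P$, has good blocks with union
$\bar G$. Its blocks are pairwise uncorrelated in each class, and they cannot be
split further without losing this property.
\end{definition}

\citet{FD20} also ask that the mean or covariance of $\bar G$ differ between the
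classes. This follows from (a) and (b) unless the classes share all their first
and second moments. In that case Definition~\ref{def:target} gives
$\bar G=\varnothing$, which we allow.

Let $\Theta$ be the set of all $\theta=(\mu_0,\Sigma_0,\mu_1,\Sigma_1)$, where the
$\mu_y$ are vectors and the $\Sigma_y$ are symmetric positive-definite matrices
indexed by $F$. It is an open subset of a Euclidean space. We write $\bar\theta$
for the true class means and covariances, and
$\hat\theta_n=(\hat\mu_0,\hat\Sigma_0,\hat\mu_1,\hat\Sigma_1)$ for their sample
versions, with divisor $n_y$. A superscript $A$ restricts a vector or matrix to
the features in $A$.

\begin{definition}
$P$ \emph{fits} $\theta$ if $\Sigma_0$ and $\Sigma_1$ are block diagonal with
respect to $P$, and $\mu_0^A=\mu_1^A$ and $\Sigma_0^A=\Sigma_1^A$ for every bad
block $A$. The \emph{dimension} of $P$ is its number of free parameters,
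\begin{equation}
k(P)=\sum_{A\text{ good}}|A|(|A|+3)+\frac12\sum_{A\text{ bad}}|A|(|A|+3).
\label{eq:k}
\end{equation}
\end{definition}

\begin{definition}
Let $0<\rho<1$ and $\theta\in\Theta$, and put $w_0=\rho$, $w_1=1-\rho$ and
$\delta=\mu_0-\mu_1$. For $y=0,1$, let $T_y$ be block diagonal with respect to
$P$, with blocks
\begin{equation}
T_y^A=
\begin{cases}
\Sigma_y^A & \text{if $A$ is good},\\
w_0\Sigma_0^A+w_1\Sigma_1^A+w_0w_1\delta^A(\delta^A)^T & \text{if $A$ is bad}.
\end{cases}
\label{eq:T}
\end{equation}
The \emph{discrepancy} of $P$ is
\begin{equation}
\Delta_P(\rho,\theta)=\sum_{y=0,1}w_y\log\frac{|T_y|}{|\Sigma_y|}.
\label{eq:Delta}
\end{equation}
\end{definition}

The matrices $T_y$ are positive-definite and polynomial in $(\rho,\theta)$, so
$\Delta_P$ is infinitely differentiable on $(0,1)\times\Theta$. Although we do not
need this fact, $n\Delta_P(\rho_n,\hat\theta_n)$ is the Gaussian likelihood ratio
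statistic for testing $P$ against the unrestricted model.

Theorem~\ref{thm:main} below is Theorem~3 of \citet{FD20}, together with the
following rates. With probability~$1$ (w.p.~$1$) there are $0<r<1$ and $c>0$ such
that, for all large $n$,
\begin{align}
\pi^*(P)/\pi^*(\bar P)&<r^n
&&\text{if $P$ does not fit $\bar\theta$},\label{eq:rate_exp}\\
\pi^*(P)/\pi^*(\bar P)&<n^{-(k(P)-k(\bar P))/2}(\log n)^c
&&\text{if $P$ fits $\bar\theta$}.\label{eq:rate_poly}
\end{align}
These contain the rates of \citet{FD20}. Indeed, \eqref{eq:rate_exp} applies to
every $P$ that separates two correlated features and, by
Lemma~\ref{lem:dimension}, to every $P$ that labels a feature of $\bar G$ bad. The
same lemma shows that the ratio is eventually below $n^{-s}$ for every
$P\ne\bar P$ and every $s<1/2$. Summing over the finitely many partitions, and
using Lemma~\ref{lem:dimension} once more, we get
\begin{equation}
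1-\pi^*(f)=O(r^n)\quad\text{for } f\in\bar G,\qquad
\pi^*(f)=O\big((\log n)^c/n\big)\quad\text{for } f\notin\bar G.
\end{equation}
Hence MNC, and CMNC with $D=|\bar G|$, select exactly $\bar G$ for all large $n$
w.p.~$1$. Here and below, constants may depend on the infinite sample but not on
$n$.

\begin{theorem}
\label{thm:main}
Assume that:
\begin{enumerate}
\item[(i)] $\bar P$ is the partition in Definition~\ref{def:target};
\item[(ii)] every feature has a finite fourth moment in each class;
\item[(iii)] the two class covariance matrices are non-singular;
\item[(iv)] $S_\infty$ is balanced w.p.~$1$;
\item[(v)] the Gaussian OBFS model does not change with $n$, and $\pi(\bar P)>0$.
\end{enumerate}
Then, w.p.~$1$, $\pi^*(\bar P)\to1$ as $n\to\infty$, and the rates
\eqref{eq:rate_exp} and \eqref{eq:rate_poly} hold.
\end{theorem}

\begin{proof}
\textbf{Step 1.}
The law of the iterated logarithm \citep{HW41} implies that the average of $N$
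i.i.d.\ variables with finite variance differs from their mean by
$O(\sqrt{\log\log N/N})$ w.p.~$1$. Condition on the labels, and apply this within
each class to every feature and every product of two features. These have finite
variance by (ii). Means and covariances are polynomials in the first and second
moments, and $n_0$ and $n_1$ are of order $n$ by (iv). Thus, w.p.~$1$,
\begin{equation}
n\|\hat\theta_n-\bar\theta\|^2=O(\log\log n).
\label{eq:LIL}
\end{equation}
Fix a balanced sample satisfying \eqref{eq:LIL}. The rest of the proof is
deterministic. By (iii), $\Theta$ contains a closed ball $U$ centered at
$\bar\theta$, and there is a compact interval $I\subset(0,1)$ such that
$(\rho_n,\hat\theta_n)\in I\times U$ for all large $n$.

\medskip\noindent\textbf{Step 2.}
By Definition~\ref{def:target}, $\bar P$ fits $\bar\theta$. So by
Lemma~\ref{lem:positive}, for every $\rho\in I$ the function
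$\Delta_{\bar P}(\rho,\cdot)$ is non-negative on $\Theta$ and zero at
$\bar\theta$. Its gradient at $\bar\theta$ is therefore zero. The second
derivatives of $\Delta_{\bar P}$ are bounded on the compact set $I\times U$, so
Taylor's theorem and \eqref{eq:LIL} give
\begin{equation}
n\Delta_{\bar P}(\rho_n,\hat\theta_n)
=O\big(n\|\hat\theta_n-\bar\theta\|^2\big)=O(\log\log n).
\label{eq:target_small}
\end{equation}

\medskip\noindent\textbf{Step 3.}
Let $P\ne\bar P$. We may assume $\pi(P)>0$, since otherwise $\pi^*(P)=0$. By (v),
Lemma~\ref{lem:stirling} and \eqref{eq:target_small},
\begin{equation}
2\log\frac{\pi^*(P)}{\pi^*(\bar P)}
=-n\Delta_P(\rho_n,\hat\theta_n)-\big(k(P)-k(\bar P)\big)\log n+O(\log\log n).
\label{eq:ratio}
\end{equation}
If $P$ fits $\bar\theta$, then \eqref{eq:ratio} and $\Delta_P\ge0$ give
\eqref{eq:rate_poly}. This bound tends to zero because $k(P)>k(\bar P)$ by
Lemma~\ref{lem:dimension}.

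If $P$ does not fit $\bar\theta$, then $\min_{\rho\in I}\Delta_P(\rho,\bar\theta)>0$
by Lemma~\ref{lem:positive}. Since $\Delta_P$ is uniformly continuous on
$I\times U$, we have $\liminf\Delta_P(\rho_n,\hat\theta_n)>0$, and
\eqref{eq:ratio} gives \eqref{eq:rate_exp}.

In both cases $\pi^*(P)\to0$. There are finitely many partitions, so
$\pi^*(\bar P)\to1$.
\end{proof}

\begin{lemma}
\label{lem:stirling}
Suppose $0<\liminf\rho_n\le\limsup\rho_n<1$ and
$\hat\theta_n\to\bar\theta\in\Theta$. Then for every $P$,
\begin{equation}
-2\log M_n(P)=b_n+n\Delta_P(\rho_n,\hat\theta_n)+k(P)\log n+O(1),
\end{equation}
where $b_n=n|F|+\sum_y n_y\log|\hat\Sigma_y|$ does not depend on $P$.
\end{lemma}

\begin{proof}
Evaluate $T_y$ at $(\rho_n,\hat\theta_n)$, and consider a factor \eqref{eq:Z}
belonging to block $A$. Its sample covariance $V$ equals $T_y^A$. For a good block
this is the definition, and for a bad block it is the decomposition of the total
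covariance into within-class and between-class parts. Hence, for large $n$, the
eigenvalues of $V$ stay in a compact subset of $(0,\infty)$. Since $\bar x$ is
bounded, \eqref{eq:update} gives $S^*=N(V+O(1/N))$. So $S^*$ is eventually
positive-definite, $\log|S^*/2|=p\log(N/2)+\log|V|+O(1/N)$, and
\[
\kappa^*\log|S^*/2|=p\kappa^*\log(N/2)+N\log|V|+O(1).
\]
Stirling's formula says that $\log\Gamma(x+a)=(x+a-\frac12)\log x-x+O(1)$ as
$x\to\infty$ with $a$ fixed. Taking $x=N/2$ and $a=(\kappa+1-j)/2$, and summing
over $j=1,\dots,p$, we get
\[
2\log\Gamma_p(\kappa^*/2)=p\kappa^*\log(N/2)-\tfrac12p(p+1)\log N-pN+O(1).
\]
Finally, $\log\nu^*$ and $\log N$ both equal $\log n+O(1)$. Substituting in
\eqref{eq:Z},
\[
-2\log Z=pN+N\log|V|+\tfrac12p(p+3)\log n+O(1).
\]
Over the factors of $M_n(P)$, the three terms on the right sum to $n|F|$,
$\sum_y n_y\log|T_y|$ and $k(P)\log n$, respectively. The lemma follows from
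\eqref{eq:Delta}.
\end{proof}

\begin{lemma}
\label{lem:positive}
For all $0<\rho<1$ and $\theta\in\Theta$ we have $\Delta_P(\rho,\theta)\ge0$, with
equality if and only if $P$ fits $\theta$.
\end{lemma}

\begin{proof}
Sum the inequality $-\log\lambda\ge1-\lambda$ over the eigenvalues of
$T_y^{-1/2}\Sigma_yT_y^{-1/2}$. Since $T_y^{-1}$ is block diagonal, this gives
\[
\log\frac{|T_y|}{|\Sigma_y|}\ \ge\ \Tr\big(T_y^{-1}(T_y-\Sigma_y)\big)
=\sum_A\Tr\big((T_y^A)^{-1}(T_y^A-\Sigma_y^A)\big),
\]
with equality only if all the eigenvalues are $1$, that is, $\Sigma_y=T_y$. Good
blocks contribute zero to the sum. On a bad block, $T^A\equiv T_y^A$ does not
depend on $y$, and $\sum_yw_y(T^A-\Sigma_y^A)=w_0w_1\delta^A(\delta^A)^T$.
Averaging over $y$ with weights $w_y$, we obtain
\[
\Delta_P(\rho,\theta)\ \ge\ w_0w_1\sum_{A\text{ bad}}
(\delta^A)^T(T^A)^{-1}\delta^A\ \ge\ 0 .
\]
If $\Delta_P(\rho,\theta)=0$, then $\Sigma_y=T_y$ for both $y$ and $\delta^A=0$ on
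every bad block, so $P$ fits $\theta$. Conversely, if $P$ fits $\theta$, then
$T_y=\Sigma_y$ by \eqref{eq:T}, and $\Delta_P(\rho,\theta)=0$.
\end{proof}

\begin{lemma}
\label{lem:dimension}
Suppose $P\ne\bar P$ fits $\bar\theta$. Then $P$ labels all of $\bar G$ good, and
$k(P)\ge k(\bar P)+1$. If $P$ also labels a feature outside $\bar G$ good, then
$k(P)\ge k(\bar P)+2$.
\end{lemma}

\begin{proof}
Two features separated by either $P$ or $\bar P$ are uncorrelated in each class.
So intersecting the blocks of $\bar P$ with those of $P$ produces pairwise
uncorrelated pieces. By Definition~\ref{def:target} this splits no block of
$\bar P$, and thus every block of $\bar P$ lies in a block of $P$.

Suppose a good block $A$ of $\bar P$ lies in a bad block of $P$. Then $A$ has the
same mean and covariance in the two classes, and is uncorrelated with
$F\setminus A$. So $\bar G\setminus A$ satisfies (a) and (b), contradicting the
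minimality of $\bar G$.

Therefore $P$ arises from $\bar P$ by relabeling some bad blocks as good and then
merging blocks with the same label. By \eqref{eq:k}, relabeling a block of size
$p$ raises $k$ by $p(p+3)/2\ge2$, and merging blocks of sizes $p$ and $p'$ raises
$k$ by at least $pp'\ge1$.
\end{proof}

\section{Conclusion}

Equation \eqref{eq:ratio} accounts for both rates of convergence of Gaussian OBFS.
A partition that contradicts the true moments has positive discrepancy, and its
posterior decays exponentially. Any other competitor of $\bar P$ has superfluous
parameters, and each of these costs a factor of $n^{-1/2}$, up to logarithms.

The proof never has to classify the ways in which a partition can be wrong. For
example, take two features with mean $0$ and variance $1$ in both classes, and
with correlation $0$ in one class and $1/2$ in the other. They form a good block
although neither differs marginally in mean or variance. This case would need an
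additional argument in Step~3 of the proof of \citet{FD20}, which links each good
feature to one with such a marginal difference. Here it is covered by
Lemma~\ref{lem:positive}.

Independence of the sample points and the fourth moments were used only to obtain
\eqref{eq:LIL}. For consistency alone, Steps~2 and~3 work equally well with
$o(\log n)$ in place of $O(\log\log n)$. Hence, under (i), (iii) and (v),
$\pi^*(\bar P)\to1$ along any sample, dependent or not, whose class proportions
stay away from $0$ and $1$ and for which
$n\|\hat\theta_n-\bar\theta\|^2=o(\log n)$.

\end{document}
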